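# $L$ Layers, $2^L$ Iterations: The Exact Fine-Mesh Worst-Case Error of Multigrid-Type Neural Operators for Darcy Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a neural operator of given depth can approximate the coefficient-to-solution map of the Darcy equation. We use linear finite elements on an $N^d$ grid in the unit cube, $d=2,3$, with a fixed nonzero source and arbitrary coefficients in $[1,\kappa]$. The networks alternate arbitrary pointwise maps with $L$ linear layers whose blocks between well-separated regions have rank at most $r$. All maps have Lipschitz constants polynomial in $N$. This class contains the multigrid neural operator MgNO and Fourier neural operators with truncated modes.

For fixed $L$ and $r=N^\gamma$ with $0<\gamma<d/L$, the best worst-case relative energy error achievable as $N\to\infty$ is exactly
$$1\Big/T_{2^L}\Big(\frac{\kappa+1}{\kappa-1}\Big),$$
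the Chebyshev bound for $2^L$ steps of preconditioned conjugate gradients. V-cycle layers with $O(\log^2N)$ channels come arbitrarily close to this value. The exponent is sharp: for $\gamma>d/L$ the best error is zero. For a constant source and $\kappa\ge2$, the unmodified MgNO obeys the same law up to a number of layers that depends only on $d$. The barrier is specific to the worst case: for any given coefficient distribution, one linear layer with polylogarithmic $r$ reaches any fixed mean-square accuracy.

## 1 Introduction

Flow through porous rock, heat conduction in composites and many other processes are governed by elliptic equations whose coefficients vary on all scales. When such an equation must be solved for many coefficients, it is attractive to learn the solution map. Architectures for this task include the Fourier neural operator (FNO) of Li et al. (2021) and the MgNO of He, Liu and Xu (2024). The latter parameterizes each linear layer by a multi-channel V-cycle, and it reaches $L^2$ errors below one percent on rough Darcy benchmarks with only four or five hidden layers.

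It is not clear what these few layers contribute. The universal approximation theorem of He, Liu and Xu needs one hidden layer, but it concerns compact input sets and unrestricted linear operators. Quantitative results usually emulate an iterative solver and spend at least one layer per iteration. Three questions remain. Can width replace depth? Can nonlinear layers outperform the iteration they resemble? Could another parameterization of the linear layers do better than multigrid?

We answer these questions for the Darcy problem on the unit cube, at fixed depth and in the fine-mesh limit. Our results are the following.

- **An exact error law.** Suppose that the $L$ linear layers have far-field rank at most $N^\gamma$, $\gamma<d/L$, and that all Lipschitz constants are polynomial in $N$. Then no choice of pointwise nonlinearities beats, in the worst case, the Chebyshev bound of degree $2^L$. For $\gamma>d/L$ this barrier disappears.
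- **Optimality of multigrid.** V-cycles with $O(\log^2N)$ channels, combined with polynomial pointwise maps and fixed positional features, attain the bound up to any tolerance. Each layer doubles the Krylov degree. For a constant source and $\kappa\ge2$, MgNO itself needs only a bounded number of additional layers.
- **A collapse in the mean.** For every distribution of coefficients, one linear layer with polylogarithmically many channels gives any fixed mean-square accuracy. At this width, further layers are needed for accuracy on all coefficients, but not for a small expected loss.

## 2 Background and related work

**Neural operators.** Kovachki, Lanthaler and Mishra (2021), Marcati and Schwab (2024) and Hanrahan (2026) approximate the Darcy map by unrolling a preconditioned iteration, with a number of steps proportional to $\log(1/\varepsilon)$. Heiß, Gühring and Eigel (2023) emulate V-cycles by convolutional networks with polylogarithmically many weights, which is the closest precedent for our upper bound. Kutyniok et al. (2022) shorten the iteration by repeated squaring of dense reduced-basis matrices. He, Liu and Xu (2025) bound the error of self-composing operators in terms of depth. The lower bounds of Lanthaler and Stuart (2023) and the depth separation of Yu et al. (2021) concern operators constructed for the purpose. Ours concerns the standard benchmark and is matched by an upper bound.

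**Multigrid.** We start from the BPX preconditioner (Bramble, Pasciak and Xu, 1990). The telescoping identity in Lemma 4.1 underlies low-rank updates of matrix functions (Beckermann, Kressner and Schweitzer, 2018) and their hierarchical version (Cortinovis, Kressner and Massei, 2021). Quadratically convergent iterations in structured matrix formats are also well known (Hackbusch, Khoromskij and Tyrtyshnikov, 2008). What we add is that one squaring, on all levels at once, fits into one linear V-cycle whose weights do not depend on the coefficient.

**Laminates and discrepancy.** Iterated laminates, their arithmetic and harmonic means, and their extremal role in bounds on effective conductivity are classical; see Milton (2002). We conceal laminates from a network with the partial colouring method of Beck (1981). The mean-square result uses the Ulam–von Neumann idea of sampling matrix powers (Forsythe and Leibler, 1950).

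## 3 Neural operators of low separation rank

### 3.1 The problem and the networks

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and let $N=2^J$ and $h=1/N$. The dyadic cubes of side $h$ are called pixels. Let $\mathcal V_h\subset H^1_0(\Omega)$ be the linear finite element space on the Kuhn triangulation of this grid. These spaces are nested under dyadic refinement. Distances are measured in the maximum norm.

Fix $\kappa>1$ and $0\ne f\in L^2(\Omega)$. Let $\mathcal A_h$ be the set of pixelwise constant functions with values in $[1,\kappa]$. For $a\in\mathcal A_h$, define $u_a\in\mathcal V_h$ by
$$(u_a,v)_a:=\int_\Omega a\nabla u_a\cdot\nabla v=\int_\Omega fv\qquad\forall v\in\mathcal V_h .$$
For large $N$ we have $u_a\neq0$. The error of a map $\mathcal G:\mathcal A_h\to\mathcal V_h$ is
$$\operatorname{err}(\mathcal G)=\sup_{a\in\mathcal A_h}\frac{\|u_a-\mathcal G(a)\|_a}{\|u_a\|_a}.$$

A network with $L$ linear layers acts on arrays with finitely many channels per pixel:
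$$z^0=a,\qquad z^\ell=\mathcal W^\ell F_{\ell-1}(z^{\ell-1})\quad(\ell=1,\dots,L),\qquad \mathcal G(a)=F_L(z^L).\tag{1}$$
Each $\mathcal W^\ell$ is linear. Each $F_\ell$ is pointwise, meaning that $F_\ell(z)(x)$ is a function of the pixel $x$ and the vector $z(x)$. Lifting, projection, positional features and function-valued biases are thus allowed. The output at a pixel is the nodal value at its lowest corner, and it is discarded if that corner lies on $\partial\Omega$.

For a dyadic cube $Q$, let $3Q$ be the concentric cube with three times the side, taken modulo $1$. The **separation rank** of a linear layer $\mathcal W$ is
$$\max_Q\ \operatorname{rank}\big(1_{\Omega\setminus3Q}\,\mathcal W\,1_Q\big),$$
where $Q$ ranges over dyadic cubes of side at least $h$. For $r\ge1$ and $\Lambda\ge2$, let $\Xi(L,r,\Lambda)$ consist of the networks (1) in which every $\mathcal W^\ell$ has separation rank at most $r$, and every $\mathcal W^\ell$ and $F_\ell$ is $\Lambda$-Lipschitz in the maximum norm. The number of channels is unrestricted.

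**Examples.** Skip connections have separation rank zero. An FNO layer with $n$ channels and $M$ retained modes has separation rank $O(nM)$.

An $n$-channel V-cycle $\mathcal W_{Mg}$ (He, Liu and Xu, 2024, Algorithm 1) first convolves its input. On the grids $h,2h,4h,\dots$ it then performs at most $\nu$ pre- and post-smoothing steps $u\leftarrow u+B*(g-A*u)$. It restricts residuals by stride-2 convolutions and prolongs corrections by transposed ones. All kernels are free parameters of width at most $4$.

Its separation rank is $O(n\nu^d)$. Indeed, data that stay on grids finer than $s$ travel a distance at most $C\nu s$. Choose the largest dyadic $s$ for which $C\nu s$ is at most the side of $Q$. An input supported in $Q$ then affects $\Omega\setminus3Q$ only through the residual on grid $s$, which is supported on $O(\nu^d)$ nodes. If $s\le h$, then $Q$ itself has only $O(\nu^d)$ pixels.

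### 3.2 The exact error at depth $L$

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
$$\varepsilon_L=\frac1{T_{2^L}\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{2\rho^{2^L}}{1+\rho^{2^{L+1}}},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 3.1.** *Fix $d,f,\kappa$ as above, $L\ge1$ and $\eta>0$. There is a constant $C$ such that the following hold for $N\ge C$.*

*(i) If $r\log(\Lambda N)\le N^{d/L}/C$, then every $\mathcal G\in\Xi(L,r,\Lambda)$ has relative energy error at least $\varepsilon_L-\eta$ on some coefficient with values in $\{1,\kappa\}$.*

*(ii) Some $\mathcal G\in\Xi(L,C\log^2N,N^C)$, whose linear layers are V-cycles with at most $C\log^2N$ channels, has $\operatorname{err}(\mathcal G)\le\varepsilon_L+\eta$.*

*(iii) Some $\mathcal G\in\Xi(L,CN^{d/L}\log N,N^C)$ has $\operatorname{err}(\mathcal G)\le\eta$.*

Taking the infimum over sequences $\mathcal G_N\in\Xi(L,N^\gamma,N^{O(1)})$, we obtain
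$$\inf_{(\mathcal G_N)}\ \limsup_{N\to\infty}\ \operatorname{err}(\mathcal G_N)=\begin{cases}\varepsilon_L,&0<\gamma<d/L,\\ 0,&\gamma>d/L.\end{cases}$$
Part (i) even permits Lipschitz constants $\exp(N^c)$ when $\gamma+c<d/L$. Some values of $\varepsilon_L$ are:

| | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L=5$ |
|---|---|---|---|---|---|
| $\kappa=4$ | $0.22$ | $0.025$ | $3.0\cdot10^{-4}$ | $4.6\cdot10^{-8}$ | $1.1\cdot10^{-15}$ |
| $\kappa=100$ | $0.92$ | $0.75$ | $0.39$ | $0.081$ | $0.0033$ |

**Sketch of the proof.** For (i), laminate two materials along the field and across it. The two laminates conduct like the arithmetic and the harmonic mean. They contain the same ingredients, and their phases can be arranged so that one linear layer transmits almost nothing about the difference. We repeat this once per layer, using the two laminates as the new materials. The reciprocal of the relative gap between the means evolves by $t\mapsto2t^2-1=T_2(t)$, so the gap after $L$ layers is $\varepsilon_L$. For (ii), each layer doubles the degree of an available Krylov space. For (iii), each layer eliminates a fraction $1/L$ of the scales. Part (ii) is proved in Section 4, and parts (i) and (iii) in Appendices A and B.

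## 4 Doubling the Krylov degree and MgNO

**Motivation.** An unrolled iteration stores only iterates, so each layer raises the degree by one. Doubling the degree requires storing a power of the iteration operator. We show that this power can be stored in few channels and applied by one V-cycle.

### 4.1 Multilevel systems

A *local system of order* $R\in\mathbb N$ is a finite family of functions $\phi_p\in\mathcal V_h$. Each has a sign $\varsigma_p=\pm1$, a scale $s_p\in\{h,2h,4h,\dots,1/2\}$ and a centre $c_p\in s_p\mathbb Z^d\cap\Omega$. We require that $\phi_p$ is supported within distance $Rs_p$ of $c_p$, and that at most $R$ indices share a scale and a centre. The system has *bounds* $(\lambda_1,\lambda_2)$ if
$$\lambda_1\|\nabla v\|^2\le\sum_p\varsigma_p(\nabla\phi_p,\nabla v)^2\le\lambda_2\|\nabla v\|^2\qquad\forall v\in\mathcal V_h .\tag{2}$$

We use the optimality of BPX (Bornemann and Yserentant, 1993; Oswald, 1994) in the following form. *The interior hat functions of all dyadic meshes $s\in[h,1/2]$, multiplied by $s^{1-d/2}$ and given positive signs, satisfy (2) with positive bounds depending only on $d$.* We call this the BPX system. It has order $1$.

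Given a local system with positive bounds and a coefficient $a$, define
$$\mathcal Tw=\sum_p\varsigma_p\,\phi_p\,(\phi_p,w)_a,\qquad Y^i=\mathcal T^iu_a .$$
The function $Y^1=\sum_p\varsigma_p\phi_p\int f\phi_p$ does not depend on $a$.

In matrix form $\mathcal T=BA_a$, where $A_a$ is the stiffness matrix and $B=\sum_p\varsigma_p\phi_p\phi_p^\top$. Inequality (2) says that $\lambda_1A_1^{-1}\le B\le\lambda_2A_1^{-1}$, and we have $A_1\le A_a\le\kappa A_1$. Hence $\mathcal T$ is self-adjoint for $(\cdot,\cdot)_a$ with spectrum in $[\lambda_1,\lambda_2\kappa]$. The Chebyshev polynomial of this interval, normalized to equal $1$ at $0$, gives numbers $b_i$ independent of $a$ and $N$ such that
$$\Big\|u_a-\sum_{i=1}^kb_iY^i\Big\|_a\le\frac{\|u_a\|_a}{T_k\big(\frac{\kappa'+1}{\kappa'-1}\big)},\qquad\kappa'=\frac{\lambda_2}{\lambda_1}\kappa .\tag{3}$$

Fix $k$, and let $D$ be the least power of two with $D\ge2(2k+1)R$. Split the indices into classes $I_1,\dots,I_K$, where $K\le2R(4D)^dJ$. Within $I_\mu$ we require a common scale $s_\mu$, a common sign $\varsigma_\mu$, and distinct centres that are congruent modulo $4Ds_\mu$. Order the classes by nondecreasing scale.

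The *patch* $\Pi_p$ is the part of $\overline\Omega$ within distance $(2k+1)Rs_p$ of $c_p$. Patches of class $\mu$ have diameter at most $Ds_\mu$ and are at least $3Ds_\mu$ apart.

Let $\mathcal T_\mu$ be the part of $\mathcal T$ coming from $I_1,\dots,I_\mu$, so that $\mathcal T_0=0$ and $\mathcal T_K=\mathcal T$. For $p\in I_\mu$ set
$$U_p^i=\mathcal T_\mu^i\phi_p,\qquad V_p^i=\mathcal T_{\mu-1}^i\phi_p .$$

**Lemma 4.1.** *For $0\le i\le k$, the functions $U_p^i$ and $V_p^i$ are supported in $\Pi_p$. For $m\ge1$,*
$$\mathcal T_{\mu'}^mw=\sum_{\mu\le\mu'}\varsigma_\mu\sum_{p\in I_\mu}\ \sum_{i+j=m-1}U_p^i\,(V_p^j,w)_a .\tag{4}$$

*Proof.* Applying $\mathcal T_\mu$ or $\mathcal T_{\mu-1}$ enlarges a support by at most $2Rs_\mu$, which gives the first claim. For the second, sum
$$\mathcal T_\mu^m-\mathcal T_{\mu-1}^m=\sum_{i+j=m-1}\mathcal T_\mu^i(\mathcal T_\mu-\mathcal T_{\mu-1})\mathcal T_{\mu-1}^j$$
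over $\mu\le\mu'$, and use the self-adjointness of $\mathcal T_{\mu-1}$. ∎

To obtain the exact constant we need $\kappa'$ close to $\kappa$.

**Lemma 4.2.** *For $0<\delta<1$ there is a local system with bounds $(1-\delta,1+\delta)$ whose order and norms $\|\nabla\phi_p\|$ are bounded in terms of $d$ and $\delta$.*

*Proof.* Take the BPX system and $a\equiv1$. Choose $k$ so that $P(t)=1-(1-t/\lambda_2)^k$ is within $\delta$ of $1$ on $[\lambda_1,\lambda_2]$. Since $P(0)=0$, formula (4) gives constants $c_{ij}$ with
$$(\nabla P(\mathcal T)v,\nabla v)=\sum_p\sum_{i,j<k}c_{ij}(\nabla U_p^i,\nabla v)(\nabla V_p^j,\nabla v).$$
The left side lies between $(1-\delta)\|\nabla v\|^2$ and $(1+\delta)\|\nabla v\|^2$. By polarization, the functions $\frac12|c_{ij}|^{1/2}(U_p^i\pm V_p^j)$, with signs $\pm\operatorname{sgn}c_{ij}$ and the scale and centre of $p$, form the required system. Their norms are bounded because $0\le\mathcal T_\mu\le\lambda_2$. ∎

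### 4.2 The architecture: proof of Theorem 3.1(ii)

Take the system of Lemma 4.2 and $k=2^L$. Store a function $v\in\mathcal V_h$ as the array $[v]$ of its $2^d$ corner values on each pixel. The energy density
$$\langle v,w\rangle(x)=\int_xa\nabla v\cdot\nabla w$$
is a cubic polynomial in $a(x)$, $[v](x)$ and $[w](x)$.

For a scalar array $g$, let $S_\mu g(x)$ be the sum of $g$ over the dyadic cube of side $\min(Ds_\mu,1)$ containing $x$ and the adjacent cubes of that size. This operator is a one-channel V-cycle. All kernels $A$ vanish, restriction adds the children, and prolongation copies to the children. The only nonzero smoother is the all-ones $3^d$ kernel, with zero padding, on the indicated level. The identity is also a V-cycle, with a single smoother on the finest level.

Put $U_\mu^i=\sum_{p\in I_\mu}U_p^i$ and $V_\mu^i=\sum_{p\in I_\mu}V_p^i$. If $x\subset\Pi_p$ with $p\in I_\mu$, the summation window of $S_\mu$ at $x$ contains $\Pi_p$ and meets no other patch of the class. If $x$ lies in no patch of the class, then $[U_\mu^i](x)=0$. For $m\le k$, formula (4) therefore becomes
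$$[\mathcal T_{\mu'}^mw]=\sum_{\mu\le\mu'}\varsigma_\mu\sum_{i+j=m-1}[U_\mu^i]\cdot S_\mu\langle V_\mu^j,w\rangle .\tag{5}$$

Consider the lists
$$\mathcal L_m=\{U_\mu^i,\ V_\mu^i,\ Y^{i+1}:\ 1\le\mu\le K,\ 0\le i<m\}.$$
The list $\mathcal L_1$ does not depend on $a$, so $F_0$ can insert it. One linear layer takes $\mathcal L_m$ to $\mathcal L_{2m}$:

1. **Pointwise products.** Form $\langle V_\mu^j,w\rangle$ for all $\mu$, all $j<m$ and all $w\in\mathcal L_m$.
2. **One V-cycle.** Apply the corresponding $S_\mu$ to each of these channels. Carry $a$ and $\mathcal L_m$ along unchanged.
3. **Pointwise products.** Use (5) to evaluate
$$U_\mu^{m+i}=\mathcal T_\mu^mU_\mu^i,\qquad V_\mu^{m+i}=\mathcal T_{\mu-1}^mV_\mu^i,\qquad Y^{m+i+1}=\mathcal T_K^mY^{i+1}\qquad(0\le i<m).$$

Step 3 and the next step 1 together form one pointwise polynomial map of degree at most five. After $L$ linear layers we have $Y^1,\dots,Y^{2^L}$, and we output the combination in (3). Since $\kappa'=\kappa(1+\delta)/(1-\delta)$, the error is at most $\varepsilon_L+\eta$ for small $\delta$.

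There are $O(k^2K^2)=O(\log^2N)$ channels, so the separation rank is $O(\log^2N)$. The crude bound $\|\mathcal T_\mu\|=O(N^d)$ shows that all signals are $N^{O(1)}$, uniformly on $\mathcal A_h$. Clipping the arguments of the pointwise maps outside this range makes all Lipschitz constants $N^{O(1)}$. ∎

### 4.3 The unmodified MgNO

An MgNO with $L'$ hidden layers is
$$\mathbf h^0=a,\qquad\mathbf h^\ell=\sigma\big(\mathcal W^\ell_{Mg}\mathbf h^{\ell-1}+\mathbf B^\ell\mathbf h^{\ell-1}+\mathbf b^\ell\big),\qquad\mathcal G(a)=\mathcal W_{Mg}^{L'+1}\mathbf h^{L'} .$$
Here $\sigma$ is the GELU, $\mathbf B^\ell$ is a constant matrix and $\mathbf b^\ell$ is a constant vector. This is a network (1) with $L'+1$ linear layers and no positional input.

**Theorem 4.3.** *Let $f\equiv1$, $\kappa\ge2$ and $L\ge1$. There are $L_0=L_0(d)$ and $C=C(d,\kappa,L)$ with the following properties.*

*(a) For $N\ge C$, some MgNO with at most $L+L_0$ hidden layers, at most $C\log^4N$ channels, $\nu=1$ and weights bounded by $N^C$ has $\operatorname{err}(\mathcal G)\le\varepsilon_L$.*

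*(b) Every sequence of MgNOs with $L-1$ hidden layers, bounded $\nu$, weights of size $N^{O(1)}$ and at most $N^\gamma$ channels, where $\gamma<d/L$, satisfies $\liminf_{N\to\infty}\operatorname{err}(\mathcal G_N)\ge\varepsilon_L$.*

The proof is in Appendix C.

## 5 Mean-square error

The bad coefficient in Theorem 3.1(i) depends on the network. The next theorem shows that this dependence cannot be removed.

**Theorem 5.1.** *Fix $d,f,\kappa$ and $\eta>0$. There is a constant $C$ such that, for $N\ge C$ and every probability measure $\mathbb P$ on $\mathcal A_h$, some $\mathcal G\in\Xi(1,\log^CN,N^C)$ with at most $\log^CN$ channels satisfies*
$$\mathbb E_{a\sim\mathbb P}\ \frac{\|u_a-\mathcal G(a)\|_a^2}{\|u_a\|_a^2}\le\eta^2 .$$

The proof is in Appendix D. By Theorem 3.1(i), the same network has error at least $\varepsilon_1-o(1)$ on some two-phase medium.

## Conclusion

For rough Darcy coefficients on fine meshes, $L$ linear layers of low separation rank are worth exactly $2^L$ Chebyshev steps in the worst case. Multigrid layers of polylogarithmic width realize this rate. With polynomial Lipschitz constants, no other parameterization improves the limit until its separation rank reaches $N^{d/L}$, up to logarithms.

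Several questions remain. The results concern approximation, not training, and the constants are too large to give predictions at benchmark resolutions. We have not determined the error at the critical exponent $\gamma=d/L$, the least possible $L_0$, or the exact $L^2$ error, for which Remark A.1 gives a lower bound. Softmax attention and general untruncated Fourier multipliers lie outside the scope of the lower bound.

## Appendix A. Proof of Theorem 3.1(i)

Let $u_0\in H_0^1(\Omega)$ solve $-\Delta u_0=f$. Rescaling $f$ and $F_L$, we may assume $\|\nabla u_0\|=1$. Let $\delta\le1/4$ be a small negative power of two. Constants in $O(\cdot)$ depend only on $d,f,\kappa,L$.

Choose a uniform dyadic partition $\mathcal D$ of $\Omega$, a scalar function $t$ and a unit vector field $e$, both constant on the cubes of $\mathcal D$, such that $\|\nabla u_0-te\|\le\delta$. All cells and tiles below lie inside cubes of $\mathcal D$.

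**1. Types and gluing.** A coefficient $a$ on a dyadic cube $q$ has *type* $(c,\tau)$ if there are $w_q\in\mathcal V_h$ and a divergence-free field $g_q\in L^2(\mathbb R^d)^d$, both vanishing outside $q$, such that
$$\frac1{|q|}\int_qa|e+\nabla w_q|^2\le c+\tau,\qquad\frac1{|q|}\int_qa^{-1}|e+g_q|^2\le c^{-1}+\tau .$$
A pixel with $a=c$ has type $(c,0)$.

Suppose that a cube is partitioned into cubes $q$ of types $(c_q,\tau)$. Let $c$ and $\lambda$ take the constant values $c_q$ and $\lambda_q$ on $q$. For any vector field $X$, the triangle inequality in the normalized $L^2$ norm gives
$$\begin{aligned}\Big\|a^{1/2}\Big(X+\sum_q\lambda_q\nabla w_q\Big)\Big\|&\le\big\|\lambda\sqrt{c+\tau}\big\|+\sqrt\kappa\,\|X-\lambda e\|,\\ \Big\|a^{-1/2}\Big(X+\sum_q\lambda_qg_q\Big)\Big\|&\le\big\|\lambda\sqrt{c^{-1}+\tau}\big\|+\|X-\lambda e\| .\end{aligned}\tag{6}$$

**2. Lamination.** Let $\omega$ be a unit vector. For every sufficiently large power of two $m$, there are $\psi\in\mathcal V_{1/m}$ and a function $\chi=\pm1$, constant on the $m^d$ subcubes of the unit cube, such that
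$$\|\nabla\psi-\chi\omega\|\le\delta .\tag{7}$$
To see this, take a nonnegative sawtooth function of $\omega\cdot x$ with slopes $\pm1$ and small height, and form its minimum with the distance to the boundary. The gradient is bounded and equals $\pm\omega$ outside a thin boundary layer. Now approximate this function in $H^1_0$, and its slope pattern in $L^2$. Since $\int\nabla\psi=0$, (7) implies $|\int\chi|\le\delta$.

For each of the finitely many values of $e$, let $\chi^-$ be the pattern for $\omega=e$, and let $\chi^+$ be the pattern for some $\omega\perp e$. One value of $m$, independent of $N$, works for all of them. The patterns $-\chi^\pm$ satisfy (7) with $-\psi$.

Let $1\le\beta\le\alpha\le\kappa$ and $\tau\le1$. Rescale a pattern $\chi$ to a dyadic cube of side at least $mh$, which we call a *tile*. The rescaled $\psi$ lies in $\mathcal V_h$ by nestedness. Fill the subcubes where $\chi=1$ with type $(\alpha,\tau)$ and the others with type $(\beta,\tau)$. Put
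$$\alpha'=\frac{\alpha+\beta}2,\qquad\theta=\frac{\alpha-\beta}{\alpha+\beta},\qquad\beta'=\alpha'(1-\theta^2)=\frac{2\alpha\beta}{\alpha+\beta}.$$
Then $c=\alpha'(1+\theta\chi)$ and $c^{-1}=(1-\theta\chi)/\beta'$.

- If $\chi=\pm\chi^-$, the tile has type $(\beta',O(\tau+\delta))$. In the first line of (6) take $X=e-\theta\nabla\psi$ and $\lambda=1-\theta\chi$, so that $\lambda^2c=\beta'(1-\theta\chi)$. In the second take $X=e$ and $\lambda=1$.
- If $\chi=\pm\chi^+$, the tile has type $(\alpha',O(\tau+\delta))$. In the first line take $X=e$ and $\lambda=1$. In the second take $X=e+\theta\big((\partial_\omega\psi)e-(\partial_e\psi)\omega\big)$ and $\lambda=1+\theta\chi$. The field $X-e$, extended by zero, is divergence-free, and $\lambda^2/c=(1+\theta\chi)/\alpha'$.

In each case $\|X-\lambda e\|\le\delta$ by (7).

Start from $(\alpha_0,\beta_0)=(\kappa,1)$ and iterate $(\alpha,\beta)\mapsto(\alpha',\beta')$. The relative gaps satisfy $\theta_{j+1}=\theta_j^2/(2-\theta_j^2)$, that is, $1/\theta_{j+1}=T_2(1/\theta_j)$. Hence
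$$\frac{\alpha_L-\beta_L}{\alpha_L+\beta_L}=\varepsilon_L .\tag{8}$$

**3. Balancing vectors.** *Let $v_1,\dots,v_M$ have norm at most $1$ in a normed space of dimension at most $n_0$. Suppose that $0<\zeta<1$ and $\delta^2M>2n_0\log(3M/\zeta)$. Then there are $\varsigma_i\in\{0,\pm1\}$, at most $\delta M$ of them zero, with $\|\sum\varsigma_iv_i\|\le\zeta$.*

The ball of radius $M$ is covered by $(3M/\zeta)^{n_0}$ balls of radius $\zeta$. So there is a set $S\subset\{\pm1\}^M$ of density greater than $\exp(-\delta^2M/2)$ whose signed sums all lie in one such ball.

Let $\varphi$ be the Hamming distance to $S$. By the bounded differences inequality (McDiarmid, 1989), each of the events $\varphi\le\mathbb E\varphi-\delta M/2$ and $\varphi\ge\mathbb E\varphi+\delta M/2$ has probability at most $\exp(-\delta^2M/2)$. The first event cannot contain $S$, so $\mathbb E\varphi<\delta M/2$. The second cannot contain $-S$, so some point of $-S$ has $\varphi<\delta M$. Thus two elements of $S$ agree in fewer than $\delta M$ places. Half their difference is the required vector.

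**4. Induction over the layers.** Fix $\mathcal G\in\Xi(L,r,\Lambda)$ and set
$$\zeta=\frac{\delta}{2^{L+1}\kappa\Lambda^{4L}N^d}.$$
Let $b$ be the least power of two with $b\ge1/\delta$ and $\delta^2b^d>16r\delta^{-d}\log(3N^d/\zeta)$. A *$j$-cell* is a dyadic cube of side $s_j=(mb)^jh$. We have $b^d\le C'r\log(\Lambda N)$ with $C'$ independent of $N,r,\Lambda$. If $C$ in the theorem is large, it follows that $s_L\le\delta$ and that every $L$-cell lies in a cube of $\mathcal D$.

For $j=0,\dots,L$ we construct two $\{1,\kappa\}$-valued fillings of each $j$-cell, labelled $+$ and $-$, of types $(\alpha_j,O(\delta))$ and $(\beta_j,O(\delta))$. An assignment $\pi$ of labels to the $j$-cells defines a coefficient $a^\pi$. We maintain the following property:
$$\text{if $\pi,\pi'$ agree on a $j$-cell $q$, then }\ |z^j(a^\pi)-z^j(a^{\pi'})|\le\xi_j\ \text{ on }q .\tag{9}$$
For $j=0$, use the values $\kappa$ and $1$, with $\xi_0=0$.

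Suppose the construction is done for some $j<L$, and write $\mathcal W=\mathcal W^{j+1}$. Let $\bar H\pm H$ be the values of $F_j(z^j)$ for the two constant assignments. Then $\|H\|_\infty\le\kappa\Lambda^{2j+1}$. Regard $\pi$ as a $\pm1$-valued function on $\Omega$. Since $F_j$ is pointwise, (9) gives $\|F_j(z^j(a^\pi))-\bar H-\pi H\|_\infty\le\Lambda\xi_j$. Therefore
$$\|z^{j+1}(a^\pi)-\mathcal W\bar H-\mathcal W(\pi H)\|_\infty\le\Lambda^2\xi_j .\tag{10}$$

A $(j+1)$-cell $Q$ consists of $b^d$ tiles, each made of $m^d$ $j$-cells. Divide $Q$ also into $\delta^{-d}$ equal cubes $Q'$. Those that do not touch $\partial Q$ satisfy $3Q'\subset Q$. Together they contain $M$ tiles, where $b^d/8\le M\le N^d$. Let $\chi_i^\pm$ be the two patterns placed on the $i$-th of these tiles and extended by zero, and put
$$v_i=1_{\Omega\setminus Q}\,\mathcal W\big((\chi_i^+-\chi_i^-)H\big).$$
By the separation rank assumption, these vectors span a space of dimension at most $r\delta^{-d}$. Their maximum norms are at most $2\kappa\Lambda^{2L}$. Step 3 gives $\varsigma_i\in\{0,\pm1\}$ with at most $\delta M$ zeros and
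$$\Big\|\sum_i\varsigma_iv_i\Big\|_\infty\le2\kappa\Lambda^{2L}\zeta .$$

Define the filling $\pm$ of $Q$ by labelling its $j$-cells according to $\varsigma_i\chi_i^\pm$ on the tiles with $\varsigma_i\ne0$, and by $+$ elsewhere. The remaining tiles occupy a fraction $O(\delta)$ of $Q$, and on them we take $w=0$ and $g=0$. By Step 2, the two fillings have types $(\alpha_{j+1},O(\delta))$ and $(\beta_{j+1},O(\delta))$.

Switching the filling of $Q$ changes $\mathcal W(\pi H)$ outside $Q$ by exactly $\pm\sum_i\varsigma_iv_i$. There are at most $N^d$ cells, so (10) gives (9) for $j+1$ with
$$\xi_{j+1}=2\Lambda^2\xi_j+2\kappa\Lambda^{2L}N^d\zeta .$$
This completes the induction. The choice of $\zeta$ ensures $\Lambda\xi_L\le\delta$.

**5. The true solutions.** Let $a^+$ and $a^-$ be given by the two constant assignments on the $L$-cells. Let $a$ be one of them, with $c=\alpha_L$ or $c=\beta_L$ respectively. For large $N$ there is $u_{0,h}\in\mathcal V_h$ with $\|\nabla(u_{0,h}-u_0)\|\le\delta$. Put
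$$v=u_{0,h}+\sum_qt_qw_q,\qquad G=\nabla u_0+\sum_qt_qg_q,$$
where the sums run over the $L$-cells. By (6),
$$\|v\|_a\le c^{1/2}+O(\delta),\qquad\|a^{-1/2}G\|\le c^{-1/2}+O(\delta).$$
The field $\sum t_q\nabla w_q$ has norm $O(1)$ and is orthogonal to $te$. Hence $(u_a,v)_a=\int\nabla u_0\cdot\nabla v=1+O(\delta)$, which gives $\|u_a\|_a\ge c^{-1/2}-O(\delta)$. Since the $g_q$ are divergence-free, we also have
$$\|u_a\|_a^2=\int G\cdot\nabla u_a\le\|a^{-1/2}G\|\,\|u_a\|_a .$$
The energies $E^\pm=\int fu_{a^\pm}=\|u_{a^\pm}\|_{a^\pm}^2$ therefore satisfy
$$E^+=\alpha_L^{-1}+O(\delta),\qquad E^-=\beta_L^{-1}+O(\delta).\tag{11}$$

**6. The outputs of the network.** Let $a^0$ be the coefficient whose labels alternate between slabs of thickness $s_L$ normal to the $x_1$ axis. Let $v^+,v^-,v^0$ be the outputs for $a^+,a^-,a^0$, and let $\epsilon$ be the largest of their three relative errors. We may assume $\epsilon\le1$. Since $\|u_a\|_a\le\|\nabla u_0\|=1$ for every $a$, all three outputs have gradient norm at most $2$.

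By (9), $|v^0-v^+|\le\Lambda\xi_L\le\delta$ at the nodes on the lower face of each $+$ slab, and hence on that whole face. These faces are $2s_L$ apart. Integrating in the $x_1$ direction gives
$$\|v^0-v^+\|_{L^2}\le\delta+2s_L\|\nabla(v^0-v^+)\|=O(\delta).$$
The same holds for $v^0-v^-$. Thus $\int f(v^+-v^-)=O(\delta)$.

On the other hand,
$$\Big|\int fv^\pm-E^\pm\Big|=\big|(u_{a^\pm},v^\pm-u_{a^\pm})_{a^\pm}\big|\le\epsilon E^\pm .$$
It follows that $E^--E^+\le\epsilon(E^-+E^+)+O(\delta)$. By (8) and (11), $\epsilon\ge\varepsilon_L-O(\delta)$. Choosing $\delta$ small in terms of $\eta$ finishes the proof. ∎

**Remark A.1.** If $r\log(\Lambda N)\le N^{d/(L+1)}/C$ with $C$ sufficiently large, the worst-case relative $L^2$ error is at least $\varepsilon_{L+1}-\eta$. Append a rank-one layer that sends $\int u_0\,\mathcal G(a)$ to every pixel, and run Steps 1–5 with $L+1$ layers. By (9), and comparison with $a^0$, this integral differs by $O(\delta)$ between $a^+$ and $a^-$. Expanding the square in Step 5 gives $\|u_a-v/c\|_a^2=O(\delta)$, and the Poincaré inequality on each cell gives $\|v-u_0\|_{L^2}=O(\delta)$. So the true solutions are within $O(\sqrt\delta)$ of $u_0/\alpha_{L+1}$ and $u_0/\beta_{L+1}$ in $L^2$. Testing both errors against $u_0$ proves the claim.

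## Appendix B. Proof of Theorem 3.1(iii)

Use the BPX system, and fix $k$ so that the relative error in (3) is at most $\eta$. Put $\Phi_\mu=\sum_{p\in I_\mu}\phi_p$. Split the $J$ scales into $L$ consecutive bands, finest first, with at most $\lceil J/L\rceil$ scales each. Scales within a band differ by a factor at most $N^{1/L}$. Let $\mathcal S_\ell$ be the part of $\mathcal T$ coming from the first $\ell$ bands.

**1. The invariant.** After $\ell$ layers, each pixel $x$ holds $a(x)$ and $[\mathcal S_\ell^iw](x)$ for $0\le i\le k$. Here $w$ ranges over $Y^1$ and the functions $\Phi_\mu$ of the later bands. For $\ell=0$ these functions do not depend on $a$. For $\ell=L$ they include $Y^1,\dots,Y^k$, which suffices by (3).

**2. The linear layer.** Write $\mathcal S=\mathcal S_\ell$, and let $s$ be the largest scale in band $\ell+1$. The next layer sends to $x$ all numbers $(\phi_p,\mathcal S^iw)_a$, with $i$ and $w$ as above, for which $p$ is in this band and $c_p$ is within $3ks$ of $x$. For $p\in I_\mu$, such a number is the sum of the pointwise density $\langle\Phi_\mu,\mathcal S^iw\rangle$ over the cube of radius $s_p$ about $c_p$.

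This layer moves data by a distance $O(s)$, so only cubes $Q$ of side $O(s)$ contribute to its separation rank. Such a cube meets $O(N^{d/L})$ of the summation regions, and each region yields $O(\log N)$ numbers. The separation rank is thus $O(N^{d/L}\log N)$.

**3. The pointwise map.** Expand the powers of $\mathcal S_{\ell+1}=\mathcal S+\sum_p\phi_p(\phi_p,\cdot)_a$, where $p$ runs over the band. Then $[\mathcal S_{\ell+1}^iw](x)$ is the sum of $[\mathcal S^iw](x)$ and terms
$$[\mathcal S^{i_0}\phi_{p_1}](x)\,(\phi_{p_1},\mathcal S^{i_1}\phi_{p_2})_a\cdots(\phi_{p_n},\mathcal S^{i_n}w)_a,\qquad n+i_0+\dots+i_n=i .$$
Each operator factor has range at most $2s$. A term therefore vanishes unless all its centres are within $3ks$ of $x$.

We check that all factors of the remaining terms are available at $x$. The last factor was sent in Step 2. For $q\in I_\mu$ in the band, $\mathcal S^j\phi_q$ equals $\mathcal S^j\Phi_\mu$ on $\Pi_q$ and vanishes elsewhere, which gives the first factor. A middle factor $(\phi_p,\mathcal S^j\phi_q)_a$ is symmetric in $p$ and $q$, so assume $s_p\le s_q$. The support of $\phi_p$ meets at most one patch of the class $I_\mu$ of $q$. The factor equals $(\phi_p,\mathcal S^j\Phi_\mu)_a$ if that patch is $\Pi_q$, and zero otherwise.

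The invariant is thus restored by a position-dependent polynomial of bounded degree. Its coefficients, its arguments and its number of variables are $N^{O(1)}$. Clipping as in Section 4.2 gives Lipschitz constants $N^{O(1)}$. ∎

## Appendix C. Proof of Theorem 4.3

For (b), a V-cycle is built from $O(\log N)$ convolutions and additions, each of norm $N^{O(1)}$. Hence $\log\Lambda=O(\log^2N)$ and $r=O(N^\gamma)$, and Theorem 3.1(i) applies. We prove (a) in three steps.

**1. Use of BPX.** Run Section 4.2 with the BPX system and $L+L_1$ layers. Let $\rho'$ be the value of $\rho$ at $\kappa'=\kappa\lambda_2/\lambda_1$. We have $\log(1/\rho')\ge2/\sqrt{\kappa'}$, and $\log(1/\rho)\le3/\sqrt\kappa$ for $\kappa\ge2$. If $2^{L_1}\ge2\sqrt{\lambda_2/\lambda_1}$, then $(\rho')^{2^{L_1}}<\rho$. The error is then below $\varepsilon_L$ by a margin independent of $N$.

**2. Positional features.** Since $\int\phi_p$ depends only on the scale, $Y^1$ is a linear combination of the $\Phi_\mu$. It suffices to generate the arrays $[\Phi_\mu]$.

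Index pixels by $x\in\{0,\dots,N-1\}^d$. The first hidden layer creates a constant channel through its bias. A V-cycle turns this channel into any chosen binary digit of $x_i$. It averages down to the coarsest grid and copies back up, except that on one level it copies only to the children with odd $i$-th index. Linear combinations of the digits give $x$ and $x\bmod P$ for every power of two $P$.

In pixel units, take the classes to consist of all interior nodes of one scale that are congruent to some $c\in[0,P)^d$ modulo $P=4Ds_\mu/h$. The only centres relevant at $x$ are
$$x-(x\bmod P)+c+Pj,\qquad j\in\{-1,0,1\}^d .$$
The reference hat function is
$$\big(1-\max(0,t_1,\dots,t_d)+\min(0,t_1,\dots,t_d)\big)_+ .$$
The indicator that an integer centre $y$ is interior is $\big(\min_i\min(1,y_i,N-y_i)\big)_+$. Each $[\Phi_\mu]$ is therefore computed by a pointwise circuit of affine maps, ReLUs and products whose size depends only on $d$.

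**3. Replacement by GELU.** We have $\sigma(t)-\sigma(-t)=t$ and $|\sigma(\lambda t)/\lambda-t_+|\le1/\lambda$. Every monomial of bounded degree is a linear combination of boundedly many powers of linear forms. Up to a constant factor, $t^j$ is approximated with error $O(\tau|t|^{j+1})$ by $\tau^{-j}$ times a $j$-th difference of $\sigma$ with step $\tau t$, taken at a point where $\sigma^{(j)}\neq0$ (compare Pinkus, 1999).

Each pointwise map of Section 4.2 thus requires one hidden layer followed by a linear mixing of channels. The mixing is absorbed into the first convolution of the next V-cycle. The map produces $O(J^2)$ densities with $O(J^2)$ monomials each, so $O(J^4)$ channels suffice. The number of hidden layers is $L+L_1$ plus a constant depending only on $d$.

This number is independent of $N$, and all exact signals, coefficients and operator norms are $N^{O(1)}$. Errors are therefore amplified by at most $N^{O(1)}$, including in the passage to the relative energy norm. Taking $\lambda$ and $1/\tau$ to be sufficiently large powers of $N$ keeps the total perturbation within the margin of Step 1. ∎

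## Appendix D. Proof of Theorem 5.1

Use the BPX system, and fix $k$ so that the relative error in (3) is at most $\eta/2$. Let $\Sigma_p$ be the cube of radius $s_p$ about $c_p$, and let $n_p$ be its number of pixels.

**1. Random quadrature.** For each $p$, independently draw $M$ uniform pixels $y$ from $\Sigma_p$. Define $\widehat{\mathcal T}$ by replacing $(\phi_p,w)_a$ in $\mathcal T$ with the sample mean of $n_p\langle\phi_p,w\rangle(y)$. This estimate is unbiased. Since $\|\nabla\phi_p\|^2_{L^2(y)}=O(1/n_p)$, its variance is $O(M^{-1})\|\nabla w\|^2_{L^2(\Sigma_p)}$. Each pixel lies in at most $2^dJ$ of the cubes $\Sigma_p$, so independence gives
$$\mathbb E\|(\widehat{\mathcal T}-\mathcal T)w\|_a^2=O(J/M)\,\|w\|_a^2 .$$

Take $M=\lceil J/\delta^2\rceil$ with $0<\delta<1$. Using independent copies of $\widehat{\mathcal T}$, set $\widehat Y^1=Y^1$ and $\widehat Y^{i+1}=\widehat{\mathcal T}^{(i)}\widehat Y^i$. Then
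$$\widehat Y^{i+1}-Y^{i+1}=\mathcal T(\widehat Y^i-Y^i)+(\widehat{\mathcal T}^{(i)}-\mathcal T)\widehat Y^i .$$
By induction, $\mathbb E\|\widehat Y^i-Y^i\|_a^2=O(\delta^2)\|u_a\|_a^2$ for $i\le k$, uniformly in $a$ and $N$. For small $\delta$, the map $\mathcal G(a)=\sum_ib_i\widehat Y^i$ has mean-square relative error at most $\eta^2$ over the samples, for each $a$. By Fubini's theorem, some fixed choice of samples achieves this bound on average over $\mathbb P$. Fix that choice.

**2. One linear layer.** Call $x\to y$ a *step through $p$* if $x\subset\Sigma_p$ and $y$ is one of the at most $kM$ pixels sampled for $p$. Each pixel has $O(JM)$ outgoing steps. The output at $x$ is a linear combination of the products $a(y_1)\cdots a(y_i)$ along chains $x\to y_1\to\dots\to y_i$ with $0\le i<k$. Its coefficients depend on $x$ and have size $N^{O(1)}$. There are $\log^{O(1)}N$ such chains. One linear layer copies the required values of $a$ to $x$, and a clipped pointwise polynomial gives the output.

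**3. Separation rank.** Let $Q$ have side $s_Q$. It suffices to count the pixels of $Q$ that end a chain starting outside $3Q$. A step through $p$ has length at most $2s_p$, so such a chain contains a step with $s_p\ge s_Q/(2k)$. The last such step lands within distance $s_Q$ of $Q$. Only $O(J)$ indices of these scales have $\Sigma_p$ that close to $Q$. Each has at most $kM$ samples, and each sample has $\log^{O(1)}N$ continuations. The separation rank is therefore $\log^{O(1)}N$. ∎
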